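# NEAR-OPTIMALITY OF SYMMETRIC RANK-r APPROXIMATIONS TO A SYMMETRIC TENSOR OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Banach, nothing is lost by requiring a rank-1 approximation of a symmetric tensor to be symmetric. This paper takes up the same question for rank $r$. It proves three results for real or complex symmetric tensors of order $k$, with constants independent of the dimension. First, if $r\le k-2$, then imposing symmetry increases the optimal error by at most a factor depending on $k$ and $r$. In particular, the border rank version of Comon's conjecture holds for border rank at most $k-2$. Second, if $k/\ln^3k$ exceeds a large absolute multiple of $r^{10}$, then this factor is $1+O(r^{10}\ln^3k/k)$. Thus Banach's theorem holds asymptotically in every fixed rank, uniformly over all symmetric tensors. Third, under the same condition on $k$, a best approximation is exactly symmetric unless the $r$-th singular value of its balanced unfolding is at most $O((r^{10}\ln^3k/k)^{1/2})$ times the residual.

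**Key words.** symmetric tensor, best rank-$r$ approximation, Banach's theorem, border rank, Comon's conjecture

**AMS subject classifications.** 15A69, 14N07, 41A50

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A tensor of order $k$ is an element of $(\mathbb F^n)^{\otimes k}$. It is symmetric if it is unchanged by all permutations of its $k$ modes. We assume $k\ge3$ and write $\mathbf u^k=\mathbf u\otimes\cdots\otimes\mathbf u$. A tensor has rank at most $r$ if it can be written, with nonzero factors, as

$$X=\sum_{j=1}^r c_jA_j,\qquad A_j=\bigotimes_{\ell=1}^k\mathbf u_j^{(\ell)}. \tag{1.1}$$

These tensors need not form a closed set [5], so we work with their closure $\mathcal R_r$. Likewise, $\mathcal R_r^{\rm sym}$ is the closure of the set of sums $\sum_{j=1}^rc_j\mathbf v_j^k$. The least $r$ for which these sets contain a given tensor is its border rank and its symmetric border rank, respectively. For a symmetric tensor $T$, we compare the Frobenius errors

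$$f_r(T):=\min_{X\in\mathcal R_r}\|T-X\|,\qquad f_r^{\rm sym}(T):=\min_{Y\in\mathcal R_r^{\rm sym}}\|T-Y\|. \tag{1.2}$$

A minimizer of the first problem will be called a best rank-$r$ approximation. Clearly $f_r\le f_r^{\rm sym}$.

Banach [1] proved that $f_1=f_1^{\rm sym}$; see also [6]. Guan, Chu, and Chu [9] explained the generic case by comparing two factors at a time, and built algorithms that replace two factors by a common vector. Friedland and Stawiska [8] asked whether a best approximation can still be chosen symmetric when $r\ge2$, and this appears as a conjecture in [7]. They obtained a positive answer, for a range of $r$, on a neighborhood of the generic symmetric tensors of rank $r$. With orthogonality constraints added, the answer is negative [13].

The case of zero residual is already hard. The implication $f_r(T)=0\Rightarrow f_r^{\rm sym}(T)=0$ is the border rank version of Comon's conjecture. Over $\mathbb C$, it is known for $k\ge2r-1$ by [3], as recorded in [12, Section 1.1], and for concise tensors with $r=n\le k+1$ by [12]. The version for ordinary rank holds when the rank is at most the order [15], but fails in general [11, 14].

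This paper has two parts. In the first, we show that

$$f_r^{\rm sym}(T)\le C(k,r)\,f_r(T)\qquad\text{if } r\le k-2 .$$

For large $k$, this nearly doubles the general range of the border rank conjecture quoted above, and it covers the real field. In the second and main part, we show that the constant tends to one as the order grows. Put

$$\varepsilon^2:=C_0\,\frac{r^{10}\ln^3k}{k},\qquad C_0:=16\cdot48000^3. \tag{1.3}$$

If $\varepsilon\le1/3$, then every symmetric tensor, of any dimension, satisfies

$$f_r^{\rm sym}(T)\le\sqrt{1+\varepsilon^2}\;f_r(T). \tag{1.4}$$

No genericity, incoherence, or smallness of the residual is assumed. Under the same condition on $\varepsilon$, every best approximation lies within $3\varepsilon f_r(T)$ of a symmetric tensor. It is exactly symmetric if the $r$-th singular value of its balanced unfolding exceeds $1000\,\varepsilon f_r(T)$.

We do not prove that $f_r=f_r^{\rm sym}$ for all $T$. Also, the constants in (1.3) are not optimized, so (1.4) is an asymptotic statement and says nothing about small orders.

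The difficulty that is absent in rank one is cancellation. The terms of (1.1) can be arbitrarily large compared with their sum, so they cannot be symmetrized separately. Every estimate below is uniform in the conditioning of (1.1).

The paper proceeds as follows. Section 2 collects the tools. Section 3 treats the range $r\le k-2$. Section 4 describes a procedure that turns (1.1) into a symmetric sum with at most $r$ terms. Section 5 analyzes it, first for the objective values and then for the minimizers. Section 6 gives examples.

## 2. Basics

Write $[\![m]\!]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor and the spectral norm of an operator, and $\preceq$ is the semidefinite order. Averaging over all permutations of the modes gives the orthogonal projection $\mathscr S$ onto the symmetric tensors. For symmetric $T$,

$$\|T-X\|^2=\|T-\mathscr SX\|^2+\|X-\mathscr SX\|^2. \tag{2.1}$$

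The balanced unfolding of $X$ is the matrix whose rows are indexed by the first $\lfloor k/2\rfloor$ modes and whose columns are indexed by the others. Its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$.

For $\mathbf u\ne0$, let $P_{\mathbf u}$ be the orthogonal projection onto its span, and let $Q_{\mathbf u}=I-P_{\mathbf u}$. Then $s(\mathbf u,\mathbf v):=\|P_{\mathbf u}-P_{\mathbf v}\|$ is the sine of the angle between two lines. On rank-1 tensors we use the pseudometric

$$d\Big(\bigotimes_\ell\mathbf u^{(\ell)},\bigotimes_\ell\mathbf v^{(\ell)}\Big):=\Big(\sum_\ell s(\mathbf u^{(\ell)},\mathbf v^{(\ell)})^2\Big)^{1/2}.$$

For a unit vector $\mathbf e$, let $Q_{\mathbf e}^{(\ell)}$ denote $Q_{\mathbf e}$ acting in mode $\ell$, and put $N_{\mathbf e}:=\sum_\ell Q_{\mathbf e}^{(\ell)}$. This operator commutes with $\mathscr S$, and its eigenvalues count the modes orthogonal to $\mathbf e$. Such a grading is standard in the theory of Bose gases [10].

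The first lemma controls a span of rank-1 tensors without reference to their Gram matrix.

**LEMMA 2.1.** *Let $P$ be the orthogonal projection onto the span of $A_j=\bigotimes_\ell\mathbf u_j^{(\ell)}$, $j\in[\![m]\!]$, and let $0<t\le1/m$. Put $K_{\mathbf u}=I-tQ_{\mathbf u}$ and $K_j=\bigotimes_\ell K_{\mathbf u_j^{(\ell)}}$. Then $P\preceq\sum_jK_j$.*

*Proof.* Independently give each mode the label $j$ with probability $t$, for $j\in[\![m]\!]$, and no label with probability $1-mt$. Let $\Pi_j$ act as $P_{\mathbf u_j^{(\ell)}}$ in each mode $\ell$ labeled $j$, and as the identity elsewhere. These orthogonal projections commute, and $\Pi_jA_j=A_j$. Hence $\prod_j(I-\Pi_j)$ annihilates every $A_j$, and

$$P\preceq I-\prod_j(I-\Pi_j)\preceq\sum_j\Pi_j .$$

The expectation of $\Pi_j$ is $K_j$. ∎

**LEMMA 2.2.** *Let $t=1/(2r)$. Let $P$ and $P'$ project orthogonally onto the spans of two families $\mathcal A$ and $\mathcal A'$, each of at most $2r$ rank-1 tensors of order $k$.*

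*(a) If $d(A,A')\ge\Delta$ for all $A\in\mathcal A$ and $A'\in\mathcal A'$, then $\|PP'\|\le2r\exp(-t\Delta^2/4)$.*

*(b) If $d(A,\mathbf e^k)\ge\Delta$ for all $A\in\mathcal A$ and all unit vectors $\mathbf e$, then $\|\mathscr SP\|^2\le2r\exp(-t\Delta^2/8)$.*

*(c) If $d(A,\mathbf e^k)\le\rho$ for all $A\in\mathcal A$ and one unit vector $\mathbf e$, then $P\preceq2r\exp(2t\rho^2I-tN_{\mathbf e}/2)$.*

*Proof.* With $s=s(\mathbf u,\mathbf v)$ we have $\|P_{\mathbf u}+P_{\mathbf v}\|=1+\sqrt{1-s^2}$. Therefore

$$\tfrac12\|K_{\mathbf u}+K_{\mathbf v}\|\le\exp(-ts^2/4). \tag{2.2}$$

(a) Positive semidefinite matrices satisfy $\|K^{1/2}L^{1/2}\|\le\frac12\|K+L\|$ [2]. Applying this and (2.2) in each mode gives $\|K_j^{1/2}K_i'^{1/2}\|\le\exp(-t\Delta^2/4)$. Let $G$ and $G'$ be the block rows formed by the $K_j^{1/2}$ and the $K_i'^{1/2}$. Lemma 2.1 says that $P\preceq GG^*$ and $P'\preceq G'G'^*$. Hence $\|PP'\|\le\|G^*P'\|\le\|G^*G'\|$. The last matrix has at most $2r\times2r$ blocks, which proves (a).

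(b) Let $A_j=\bigotimes_\ell\mathbf u^{(\ell)}$. Taking for $\mathbf e$ each factor in turn shows that the mean of $s(\mathbf u^{(\ell)},\mathbf u^{(\ell')})^2$ over $\ell\ne\ell'$ is at least $\Delta^2/(k-1)$. By averaging, there are $\lfloor k/2\rfloor$ disjoint pairs of modes on which these squares add up to at least $\Delta^2/2$.

For one pair, $K_{\mathbf u}\otimes K_{\mathbf v}\preceq\frac12(K_{\mathbf u}\otimes I+I\otimes K_{\mathbf v})$. On symmetric tensors of order two, the right side has the same quadratic form as $\frac12(K_{\mathbf u}+K_{\mathbf v})\otimes I$. If $\mathscr S'$ symmetrizes each chosen pair, then (2.2) gives

$$\|\mathscr SK_j\mathscr S\|\le\|\mathscr S'K_j\mathscr S'\|\le\exp(-t\Delta^2/8).$$

Now apply Lemma 2.1 to $\|\mathscr SP\|^2=\|\mathscr SP\mathscr S\|$.

(c) With $s=s(\mathbf u,\mathbf e)$, the triangle inequality gives $Q_{\mathbf e}\preceq2Q_{\mathbf u}+2s^2I$. Thus

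$$K_{\mathbf u}\preceq(1+ts^2)I-\tfrac t2Q_{\mathbf e}\preceq(1+2ts^2)\big(I-\tfrac t2Q_{\mathbf e}\big)\preceq\exp\big(2ts^2I-\tfrac t2Q_{\mathbf e}\big).$$

Take the tensor product over the modes and apply Lemma 2.1. ∎

The next lemma prevents any single mode from dominating an average. It is a centered block variant of the coherence-reducing reweighting in [4].

**LEMMA 2.3.** *Let $\Psi_1,\dots,\Psi_k\in\mathbb F^{n\times m}$ and $\eta>m/k$. There are weights $\omega_\ell\in[0,1]$, at most $m/\eta$ of them different from $1$, such that the mean $\bar\Psi=\sum\omega_\ell\Psi_\ell/\sum\omega_\ell$ satisfies*

$$\omega_\ell\|(\Psi_\ell-\bar\Psi)\theta\|^2\le\eta\sum_i\omega_i\|(\Psi_i-\bar\Psi)\theta\|^2\qquad(\ell\in[\![k]\!],\ \theta\in\mathbb F^m). \tag{2.3}$$

*Proof.* Put $M_\ell=(\Psi_\ell-\bar\Psi)^*(\Psi_\ell-\bar\Psi)$ and $M=\sum\omega_\ell M_\ell$. Since $\sum\omega_\ell(\Psi_\ell-\bar\Psi)=0$, we have $\partial M/\partial\omega_\ell=M_\ell$. For $\mu>0$, the function

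$$\ln\det(M+\mu I)-\eta\sum_\ell\ln\omega_\ell$$

attains a minimum on $(0,1]^k$, because it tends to infinity when a weight tends to zero.

At a minimizer, the numbers $\lambda_\ell=\omega_\ell\operatorname{tr}((M+\mu I)^{-1}M_\ell)$ satisfy $\lambda_\ell\le\eta$, with equality if $\omega_\ell<1$. Their sum is at most $m$, so at most $m/\eta$ weights are below $1$. Moreover, $\lambda_\ell\le\eta$ implies $\omega_\ell M_\ell\preceq\eta(M+\mu I)$.

Let $\mu\to0$ along a sequence on which the weights converge. Both properties pass to the limit, since $\sum\omega_\ell\ge k-m/\eta>0$. ∎

## 3. Symmetric approximation of rank at most k − 2

We first show that, when $r\le k-2$, the factors in a single mode of (1.1) already give a good symmetric approximation.

Let $\mathcal Q_k$ be the space of order-$k$ tensors modulo the symmetric ones. For a linear functional $x$ on $\mathbb F^n$, let $C_\ell(x)$ be contraction of mode $\ell$ with $x$. It preserves symmetry, so it induces a map $\mathcal Q_k\to\mathcal Q_{k-1}$.

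**LEMMA 3.1.** *Let $k\ge2$, and let $\mathcal G\subset\mathcal Q_k$ be a subspace of dimension at most $k-2$. Then $C_\ell(x)$ is injective on $\mathcal G$ for some $\ell$ and some $x$, and hence for all nearby $x$.*

*Proof.* The case $k=2$ is trivial. Let $k\ge3$, assume the lemma for $k-1$, and suppose that no $C_\ell(x)$ is injective on $\mathcal G$.

Choose $x_0$ to maximize the rank of $C_k(x)$ on $\mathcal G$. This rank is at most $k-3$. By induction, some $C_\ell(y_0)$ with $\ell<k$ is injective on $C_k(x_0)\mathcal G$. Rank cannot drop under small perturbations, and the rank of $C_k(x_0)$ is maximal. So $C_\ell(y)C_k(x)$ and $C_k(x)$ have the same kernel in $\mathcal G$ for all $x$ and $y$ in open neighborhoods $\mathcal X$ of $x_0$ and $\mathcal Y$ of $y_0$.

For $y\in\mathcal Y$, choose a nonzero class $Z_y\in\mathcal G$ with $C_\ell(y)Z_y=0$. Contractions commute, so $C_k(x)Z_y=0$ for all $x\in\mathcal X$, and then for all $x$ by linearity. Hence every representative of $Z_y$ is symmetric in its first $k-1$ modes.

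Consider any nonsymmetric tensor of order at least three that is symmetric in all modes but the last. Its contraction with $y$ in the first mode is nonsymmetric for all $y$ outside a proper subspace. Indeed, otherwise the tensor would also be symmetric in all modes but the first, and hence symmetric.

We can therefore choose $y_1,\dots,y_{k-1}\in\mathcal Y$ successively so that each $Z_{y_a}$ remains nonsymmetric when its leading modes are contracted with $y_{a+1},\dots,y_{k-1}$. This same contraction annihilates the classes $Z_{y_b}$ with $b>a$. Thus $Z_{y_1},\dots,Z_{y_{k-1}}$ are linearly independent, contrary to $\dim\mathcal G\le k-2$. ∎

**THEOREM 3.2.** *Let $r\le k-2$. There is a constant $C$, depending only on $k$ and $r$, with the following property. For every sum (1.1), there are a mode $\ell$ and a tensor $Y$ in the span of $(\mathbf u_1^{(\ell)})^k,\dots,(\mathbf u_r^{(\ell)})^k$ such that $\|X-Y\|\le C\|X-\mathscr SX\|$.*

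*Proof.* The factors span at most $kr$ dimensions, so we may fix $n=kr$. If the assertion fails, there are sums $X_\nu$ violating it with $C=\nu$, for $\nu=1,2,\dots$.

Normalize the factors and pass to a subsequence on which they converge. We may also assume that the spaces $(I-\mathscr S)\operatorname{span}\{A_j\}$ have constant dimension and converge to a space $\mathcal G$, which we regard as a subspace of $\mathcal Q_k$. After relabeling the modes, Lemma 3.1 gives an $x$ such that $C_k(x)$ is injective on $\mathcal G$ and $x$ vanishes on none of the limiting factors. For large $\nu$, rescale the factors so that $x(\mathbf u_j^{(\ell)})=1$. They remain bounded. From now on we suppress $\nu$, and all implied constants are independent of $\nu$ and of $c\in\mathbb F^r$.

Write $X(c)=\sum c_jA_j$ and $|c|=\|(I-\mathscr S)X(c)\|$. Injectivity on $\mathcal G$ implies, for large $\nu$,

$$|c|=O\big(\|(I-\mathscr S)C_k(x)X(c)\|\big).$$

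For a coordinate functional $y$, put $c^y_j=c_j\,y(\mathbf u_j^{(k)})$. Then $C_k(x)X(c^y)=C_k(y)X(c)$, and the latter tensor is within $|c|$ of a symmetric one. Hence

$$|c^y|=O(|c|). \tag{3.1}$$

Let $Y(c)=\sum c_j(\mathbf u_j^{(k)})^k$. The entry of $X(c)-Y(c)$ selected by coordinate functionals $y_1,\dots,y_k$ telescopes to

$$\sum_{m=1}^{k-1}\ \sum_jc_j\prod_{\ell<m}y_\ell(\mathbf u_j^{(\ell)})\cdot\big(y_m(\mathbf u_j^{(m)})-y_m(\mathbf u_j^{(k)})\big)\cdot\prod_{\ell>m}y_\ell(\mathbf u_j^{(k)}).$$

Fix $m$, put $c_j'=c_j\prod_{\ell>m}y_\ell(\mathbf u_j^{(k)})$, and let $\tau$ exchange modes $m$ and $k$. The $m$-th summand is the full contraction of $X(c')-\tau X(c')$ with $(y_1,\dots,y_m,x,\dots,x)$. It is therefore $O(|c'|)$, which is $O(|c|)$ by repeated use of (3.1). Thus $\|X(c)-Y(c)\|=O(|c|)$, a contradiction for large $\nu$. ∎

**COROLLARY 3.3.** *If $r\le k-2$, then $f_r^{\rm sym}(T)\le(1+C)f_r(T)$ for every symmetric $T$. In particular, if a real or complex symmetric tensor has border rank at most $k-2$, then its border rank and symmetric border rank agree.*

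*Proof.* By (2.1) and Theorem 3.2, $\|T-Y\|\le(1+C)\|T-X\|$. Take the infimum over $X$. ∎

## 4. Computation

The preceding argument gives no value for $C$. To bring the error ratio close to one, we average the factors over the modes instead of selecting one mode. Throughout Sections 4 and 5, set

$$\Delta^2=48\,r\ln k,\qquad\rho=5r\Delta,\qquad p=40\rho^2,\qquad\varepsilon^2=\frac{16\,rp^3}{k},$$

in agreement with (1.3). We assume $\varepsilon\le1/3$, that is, $k\ge144\,rp^3$. These choices give Lemma 2.2 the following form.

**LEMMA 4.1.** *Consider families of at most $2r$ rank-1 tensors, all of a common order $h\le k$.*

*(a) Suppose that at most $r$ families are at mutual distance at least $\Delta/2$, and that $Z_a$ lies in the span of the $a$-th family. Then*

$$\tfrac12\sum_a\|Z_a\|^2\le\Big\|\sum_aZ_a\Big\|^2\le\tfrac32\sum_a\|Z_a\|^2 .$$

*(b) Suppose that $Z$ lies in the span of a family within distance $3\rho$ of $\mathbf e^h$. Then the part of $Z$ in the eigenspaces of $N_{\mathbf e}$ with eigenvalue above $p$ has squared norm at most $\|Z\|^2/k$.*

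*Proof.* By Lemma 2.2(a), the cosine between two different spans is at most $2rk^{-3/2}\le1/(2r)$. This gives (a). By Lemma 2.2(c), the fraction in (b) is at most $2r\exp(-\rho^2/r)\le1/k$. ∎

### 4.1. Grouping the terms

For the sum (1.1), let $h_j=\min_{\mathbf e}d(A_j,\mathbf e^k)$, attained at a unit vector $\mathbf e_j$. One of the $r+1$ intervals $(i\Delta,(i+1)\Delta]$, $0\le i\le r$, contains no $h_j$. Terms with $h_j$ above that interval form the *discarded group*. The other terms are *retained*, and they satisfy $h_j\le r\Delta$.

For $A=\bigotimes_\ell\mathbf u^{(\ell)}$, put $\Phi(A)=k^{-1/2}\sum_\ell P_{\mathbf u^{(\ell)}}$. The Cauchy–Schwarz inequality gives

$$\|\Phi(A)-\Phi(B)\|\le d(A,B), \tag{4.1}$$

with equality when $A$ and $B$ are symmetric. Join two retained terms if their images under $\Phi$ are within $2\Delta$ of each other. The connected components are the *retained groups*.

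If $j$ and $j'$ belong to the same retained group, then (4.1) gives $d(\mathbf e_j^k,\mathbf e_{j'}^k)\le h_j+2(r-1)\Delta+h_{j'}$. Hence $d(A_j,\mathbf e_{j'}^k)<\rho$. By perturbing $\mathbf e_{j'}$ slightly, we obtain a unit vector $\mathbf e$, the *center* of the group, that is orthogonal to none of the group's factors and satisfies the same bounds. After absorbing scalars into $c_j$, every term of the group has the form

$$A_j=\bigotimes_\ell(\mathbf e+\psi_j^{(\ell)}),\qquad\psi_j^{(\ell)}\perp\mathbf e,\qquad d(A_j,\mathbf e^k)\le\rho. \tag{4.2}$$

### 4.2. Averaging the factors

Consider a retained group with $m$ terms. Let $\Psi_\ell$ have the columns $\psi_j^{(\ell)}$, and apply Lemma 2.3 with $\eta=1/(2p^2)$. At most $b:=2mp^2$ weights differ from $1$, so $\Omega:=\sum\omega_\ell\ge k/2$. Define

$$\bar\psi_j=\frac1\Omega\sum_\ell\omega_\ell\psi_j^{(\ell)},\qquad\mathbf v_j=\mathbf e+\bar\psi_j. \tag{4.3}$$

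All terms of a group use the same weights, which is what preserves their cancellations. The construction is summarized below. It does not involve $T$, and we make no claim about its running time.

> **Algorithm 4.1** (Symmetrization by weighted averaging.)
>
> **Require:** A sum $X$ of the form (1.1), with $\varepsilon\le1/3$
> **Ensure:** A sum $Y$ of at most $r$ symmetric rank-1 terms
>
> 1. Split the terms into the discarded group and the retained groups.
> 2. In each retained group, choose a center and normalize as in (4.2).
> 3. In each retained group, choose the weights and form $\mathbf v_j$ by (4.3).
> 4. Return $Y=\sum_{j\ \rm retained}c_j\mathbf v_j^k$.

## 5. Error analysis

We first show that $X-Y$ is almost orthogonal to all symmetric tensors, which yields (1.4). We then study the minimizers themselves.

### 5.1. Comparison of objective values

Fix a retained group with $m$ terms. Let $\mathcal U\subset(\mathbb F^n)^k$ be the space of lists

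$$\xi=\Big(\sqrt{\omega_\ell}\,\mathbf z+\sqrt{\omega_\ell}\,(\Psi_\ell-\bar\Psi)\theta\Big)_{\ell\in[\![k]\!]},\qquad\mathbf z\in\mathbb F^n,\ \theta\in\mathbb F^m .$$

The two summands define orthogonal lists. By (2.3) and the Cauchy–Schwarz inequality, every block of $\xi\in\mathcal U$ satisfies

$$\|\xi_\ell\|^2\le(\Omega^{-1}+\eta)\|\xi\|^2\le p^{-2}\|\xi\|^2. \tag{5.1}$$

The lists $\zeta_j=(\sqrt{\omega_\ell}\,\psi_j^{(\ell)})_\ell$ and $\bar\zeta_j=(\sqrt{\omega_\ell}\,\bar\psi_j)_\ell$ belong to $\mathcal U$, and $\|\bar\zeta_j\|\le\|\zeta_j\|$.

**LEMMA 5.1.** *Each term of the group satisfies $d(\mathbf v_j^k,\mathbf e^k)\le3\rho$ and $\|\Phi(A_j)-\Phi(\mathbf v_j^k)\|\le1$.*

*Proof.* For $\psi\perp\mathbf e$, we have $s(\mathbf e+\psi,\mathbf e)^2=\|\psi\|^2/(1+\|\psi\|^2)$. By (4.2), at most $2\rho^2$ modes have $\|\psi_j^{(\ell)}\|>1$, and the other modes contribute at most $2\rho^2$ to $\|\zeta_j\|^2$. Hence (5.1) gives

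$$\|\zeta_j\|^2\le2\rho^2+2\rho^2p^{-2}\|\zeta_j\|^2 .$$

It follows that $\Omega\|\bar\psi_j\|^2\le\|\zeta_j\|^2\le4\rho^2$. Therefore $d(\mathbf v_j^k,\mathbf e^k)^2\le k\|\bar\psi_j\|^2\le8\rho^2$.

Next, for $\psi\perp\mathbf e$,

$$P_{\mathbf e+\psi}=\mathbf e\mathbf e^*+\mathbf e\psi^*+\psi\mathbf e^*+\big(\psi\psi^*-\|\psi\|^2P_{\mathbf e+\psi}\big),$$

and the bracket has norm at most $\|\psi\|^2$. In the sum $\sum_\ell\omega_\ell(P_{\mathbf e+\psi_j^{(\ell)}}-P_{\mathbf v_j})$, only the brackets survive, by (4.3). This sum thus has norm at most $8\rho^2$.

The same sum with weights $1-\omega_\ell$ has at most $b$ nonzero terms, so its norm is at most $\sqrt b\,d(A_j,\mathbf v_j^k)\le4\rho\sqrt b$. The second assertion follows from $(8\rho^2+4\rho\sqrt b)^2\le2mp^3\le k$. ∎

The next lemma is the central estimate.

**LEMMA 5.2.** *For arbitrary coefficients $c_j$, the sum $W=\sum_jc_j(A_j-\mathbf v_j^k)$ over the group satisfies*

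$$\|\mathscr SW\|^2\le\frac{7mp^3}{k}\|W\|^2 .$$

*Proof.* Let $W_q$ be the component of $W$ on which $N_{\mathbf e}$ equals $q$. Then $W_0=0$. Fix an integer $q$ with $1\le q\le p$. For a tuple $\mathcal I=(\ell_1,\dots,\ell_q)\in[\![k]\!]^q$, put

$$w_{\mathcal I}=\sum_jc_j\big(\psi_j^{(\ell_1)}\otimes\cdots\otimes\psi_j^{(\ell_q)}-\bar\psi_j^{\,q}\big),\qquad\omega_{\mathcal I}=\omega_{\ell_1}\cdots\omega_{\ell_q}.$$

Let $\mathcal D$ be the set of tuples with distinct entries. For $\mathcal I\in\mathcal D$, the tensor $w_{\mathcal I}$ is obtained from $W$ by projecting the modes in $\mathcal I$ onto $\mathbf e^\perp$, listing them in that order, and contracting the other modes with $\mathbf e^*$. Hence

$$E:=\sum_{\mathcal I\in\mathcal D}\|w_{\mathcal I}\|^2=q!\,\|W_q\|^2 .$$

Symmetrization replaces each of these blocks by their mean, so

$$q!\,\|\mathscr SW_q\|^2=\frac1{|\mathcal D|}\Big\|\sum_{\mathcal I\in\mathcal D}w_{\mathcal I}\Big\|^2. \tag{5.2}$$

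Tuples with a repeated entry do not correspond to blocks of $W$, but the weights let us control them. The tensor $Z=\sum_jc_j(\zeta_j^q-\bar\zeta_j^{\,q})$ lies in $\mathcal U^{\otimes q}$ and has the blocks $\sqrt{\omega_{\mathcal I}}\,w_{\mathcal I}$. If all its indices except those in one tensor position are fixed, the resulting list lies in $\mathcal U$. By (5.1), the tuples whose entries agree in two prescribed positions therefore carry at most $p^{-2}\|Z\|^2$. Since $\binom q2p^{-2}\le\frac12$, we obtain

$$\sum_{\mathcal I\notin\mathcal D}\omega_{\mathcal I}\|w_{\mathcal I}\|^2\le\sum_{\mathcal I\in\mathcal D}\omega_{\mathcal I}\|w_{\mathcal I}\|^2\le E. \tag{5.3}$$

By (4.3), the sum of $\omega_{\mathcal I}w_{\mathcal I}$ over all tuples is zero. Consequently,

$$\sum_{\mathcal I\in\mathcal D}w_{\mathcal I}=\sum_{\mathcal I\in\mathcal D}(1-\omega_{\mathcal I})w_{\mathcal I}-\sum_{\mathcal I\notin\mathcal D}\omega_{\mathcal I}w_{\mathcal I}.$$

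The first sum on the right has at most $(qb/k)|\mathcal D|$ nonzero terms. The second has at most $\binom q2k^{q-1}\le(q^2/k)|\mathcal D|$ terms, because $|\mathcal D|\ge k^q/2$. By (5.3), the squared norms of all these terms add up to at most $2E$. The Cauchy–Schwarz inequality and (5.2) now give

$$\|\mathscr SW_q\|^2\le\frac{2(qb+q^2)}k\|W_q\|^2\le\frac{6mp^3}k\|W_q\|^2 .$$

Finally, Lemmas 4.1(b) and 5.1 give $\sum_{q>p}\|W_q\|^2\le\|W\|^2/k$. The tensors $\mathscr SW_q$ are mutually orthogonal, so summing over $q$ completes the proof. ∎

**THEOREM 5.3.** *Suppose that $\varepsilon\le1/3$. For every sum $X$ of the form (1.1), the output of Algorithm 4.1 satisfies*

$$\|\mathscr SX-Y\|\le\varepsilon\,\|X-\mathscr SX\|. \tag{5.4}$$

*Consequently, $\|T-Y\|\le\sqrt{1+\varepsilon^2}\,\|T-X\|$ for all symmetric $T$ simultaneously, and*

$$f_r(T)\le f_r^{\rm sym}(T)\le\sqrt{1+\varepsilon^2}\;f_r(T).$$

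*Proof.* Associate with each retained group the family of its tensors $A_j$ and $\mathbf v_j^k$. Associate with the discarded group the family of its tensors $A_j$.

Two retained families are at distance at least $2\Delta-2\ge\Delta$, by (4.1) and Lemma 5.1. A discarded term is at distance more than $\Delta$ from every symmetric rank-1 tensor. It is also at distance more than $\Delta$ from every retained term, because of the gap in the numbers $h_j$. So Lemma 4.1(a) applies to these families.

Write $W=X-Y=\sum_aW^{(a)}$ according to the nonempty groups, of sizes $m_a$. Each part satisfies $\|\mathscr SW^{(a)}\|^2\le(7m_ap^3/k)\|W^{(a)}\|^2$. For retained groups this is Lemma 5.2. For the discarded group, Lemma 2.2(b) gives the smaller factor $2rk^{-3}$. Since $\sum m_a\le r$,

$$\|\mathscr SW\|^2\le\frac{7rp^3}k\sum_a\|W^{(a)}\|^2\le\frac78\,\varepsilon^2\|W\|^2 .$$

Now $\mathscr SW=\mathscr SX-Y$ and $\|W\|^2=\|\mathscr SW\|^2+\|X-\mathscr SX\|^2$. Rearranging, with $\varepsilon\le1/3$, gives (5.4). By (2.1),

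$$\|T-Y\|\le\|T-\mathscr SX\|+\varepsilon\|X-\mathscr SX\|\le\sqrt{1+\varepsilon^2}\,\|T-X\|. \tag{5.5}$$

Taking the infimum over $X$ gives the last assertion. ∎

### 5.2. Symmetry of minimizers

To obtain exact symmetry, we use the move behind the algorithms of [9], namely, replacing two factors by a common vector. Here the move is made in all $r$ terms at once.

**LEMMA 5.4.** *Let $X$ have rank at most $r$, with $\sigma:=\sigma_r(X)>0$ and $\|X-\mathscr SX\|\le\sigma/100$. Let $\tau$ exchange a row mode and a column mode of the balanced unfolding. Then there is an $X'$ of rank at most $r$ such that $D:=X'-\frac12(X+\tau X)$ satisfies*

$$\|D\|\le\frac9\sigma\|X-\tau X\|^2,\qquad\|\mathscr SD\|\le\varepsilon\|D\| .$$

*Proof.* We may assume that $\tau$ exchanges modes $1$ and $k$. Apply Algorithm 4.1. By (5.4), $\|X-Y\|\le\sigma/50$. Hence $\sigma_r(Y)\ge49\sigma/50>0$, and no term is discarded.

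Normalize the terms as in (4.2). Put $B_j=\bigotimes_{1<\ell<k}\mathbf u_j^{(\ell)}$ and $\delta_j=\mathbf u_j^{(1)}-\mathbf u_j^{(k)}$. Define $X'$ by replacing the first and last factors of each term with their arithmetic mean. Then

$$D=\frac14\sum_jc_j\,\delta_j\otimes B_j\otimes\delta_j .$$

Deleting or changing two modes alters a squared distance by at most $2$. Also, $d(\mathbf v_i^h,\mathbf v_j^h)\ge\frac12d(\mathbf v_i^k,\mathbf v_j^k)$ for $h\ge k/4$. Thus Lemma 4.1(a) applies to every splitting into groups used below. We proceed in three steps.

*Step 1: the tensor $X^\circ=\sum c_jB_j$ satisfies $\sigma_r(X^\circ)\ge\sigma/12$.* Put $Y^\circ=\sum c_j\mathbf v_j^{k-2}$. In each group, $X^\circ-Y^\circ$ arises from $X-Y$ by contracting two modes with $\mathbf e^*$. Hence $\|X^\circ-Y^\circ\|\le\sqrt3\,\|X-Y\|$ by Lemma 4.1(a).

Let $h$ be $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$, and let $Z=\sum\theta_j\mathbf v_j^h$ be a sum over one group. By its symmetry and Lemma 4.1(b),

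$$\|Z\|^2-\Big\|\sum\theta_j\mathbf v_j^{h-1}\Big\|^2=\langle Z,Q_{\mathbf e}^{(1)}Z\rangle=\frac{\langle Z,N_{\mathbf e}Z\rangle}h\le\Big(\frac ph+\frac1k\Big)\|Z\|^2\le\frac12\|Z\|^2 .$$

Combining the groups by Lemma 4.1(a), we see that $\mathbf v_j^{h-1}\mapsto\mathbf v_j^h$ defines a linear map of norm at most $\sqrt6$ on the span of all the $\mathbf v_j^{h-1}$. Applied on the two sides of the unfolding, these maps take $Y^\circ$ to $Y$. Therefore

$$\sigma_r(X^\circ)\ge\frac{\sigma_r(Y)}6-\frac{\sqrt3\,\sigma}{50}\ge\frac\sigma{12}.$$

*Step 2: the bound on $\|D\|$.* In each group, $X^\delta=\sum c_j\delta_j\otimes B_j$ arises from $X-\tau X$ by contracting the last mode with $\mathbf e^*$. So $\|X^\delta\|^2\le3\|X-\tau X\|^2$.

Write the unfolding of $X^\circ$ as $M=L\operatorname{diag}(c)R^\top$, where the columns of $L$ and $R$ are the two halves of the $B_j$. By Step 1, $M$ has rank $r$. Thus $L$ and $R$ have full column rank, and the pseudoinverse satisfies $R^\top M^+L=\operatorname{diag}(c)^{-1}$.

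For $\alpha\in[\![n]\!]$, let $M_\alpha=L\operatorname{diag}(c_j\delta_{j,\alpha})R^\top$, where $\delta_{j,\alpha}$ is the $\alpha$-th entry of $\delta_j$. These matrices are the slices of $X^\delta$, and the products $M_\alpha M^+M_\beta$ are the slices of $4D$. Therefore

$$4\|D\|\le\|M^+\|\,\|X^\delta\|^2\le\frac{36}\sigma\|X-\tau X\|^2 .$$

*Step 3: the bound on $\|\mathscr SD\|$.* The part $D^{(a)}$ belonging to one group is fixed by $Q_{\mathbf e}^{(1)}$, because $\delta_j\perp\mathbf e$. Its nonzero terms lie within $3\rho$ of $\mathbf e^k$. Since $\mathscr SQ_{\mathbf e}^{(1)}\mathscr S=\mathscr SN_{\mathbf e}/k$, the squared norm of $\mathscr SQ_{\mathbf e}^{(1)}$ on the $q$-th eigenspace of $N_{\mathbf e}$ is at most $q/k$. Lemma 4.1(b) then gives $\|\mathscr SD^{(a)}\|^2\le\frac{p+1}k\|D^{(a)}\|^2$. By Lemma 4.1(a),

$$\|\mathscr SD\|^2\le\frac{2r(p+1)}k\|D\|^2\le\varepsilon^2\|D\|^2 .\qquad∎$$

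**THEOREM 5.5.** *Suppose that $\varepsilon\le1/3$. Let $T$ be symmetric, and let $X\in\mathcal R_r$ be any best rank-$r$ approximation to $T$. Then*

$$\|X-\mathscr SX\|\le3\varepsilon f_r(T).$$

*If, in addition,*

$$\sigma_r(X)>1000\,\varepsilon f_r(T), \tag{5.6}$$

*then $X$ is symmetric and belongs to $\mathcal R_r^{\rm sym}$, so that $f_r^{\rm sym}(T)=f_r(T)$.*

*Proof.* By continuity, (5.5) gives $f_r(T)\le\|T-\mathscr SX\|+\varepsilon\|X-\mathscr SX\|$ for all $X\in\mathcal R_r$. For a minimizer, squaring and using (2.1) yields

$$(1-\varepsilon^2)\|X-\mathscr SX\|\le2\varepsilon\|T-\mathscr SX\|.$$

This proves the first assertion.

Assume (5.6). Every $\tilde X$ of rank at most $r$ sufficiently close to $X$ satisfies, with $\sigma=\sigma_r(\tilde X)$,

$$\varepsilon\|T-\tilde X\|<\frac\sigma{1000},\qquad\|\tilde X-\mathscr S\tilde X\|<\frac\sigma{300}.$$

Apply Lemma 5.4 to $\tilde X$, and put $g=\|\tilde X-\tau\tilde X\|$ and $X_+=\frac12(\tilde X+\tau\tilde X)$. Then $g\le\sigma/150$, so $\|D\|\le9g^2/\sigma\le\sigma/2500$. Since $\tau T=T$, we have $\|T-X_+\|^2=\|T-\tilde X\|^2-g^2/4$.

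Split $T-X_+$ into the symmetric tensor $T-\mathscr S\tilde X$ and the remainder $\mathscr S\tilde X-X_+$, whose norm is at most $\sigma/300$. This gives

$$|\langle T-X_+,D\rangle|\le\Big(\frac\sigma{1000}+\frac\sigma{300}\Big)\|D\| .$$

As $X'=X_++D$ has rank at most $r$,

$$f_r(T)^2\le\|T-X'\|^2\le\|T-\tilde X\|^2-\frac{g^2}4+\frac\sigma{100}\|D\|\le\|T-\tilde X\|^2-\frac{g^2}8 .$$

Letting $\tilde X\to X$ shows that $\tau X=X$. The transpositions of a row mode with a column mode generate all permutations, so $X$ is symmetric. By (5.4), the outputs of Algorithm 4.1 for $\tilde X$ then converge to $X$. Hence $X\in\mathcal R_r^{\rm sym}$. ∎

Condition (5.6) does not require $T$ to be close to $\mathcal R_r$. For fixed $r$, it allows the residual to exceed $\sigma_r(X)$ by a factor of order $\sqrt{k/\ln^3k}$.

It can also be ensured in terms of $T$ alone. The number $\sigma_r(X)$ is the Frobenius distance from the unfolding of $X$ to the matrices of rank less than $r$. By the Eckart–Young theorem and the triangle inequality, (5.6) holds for every minimizer as soon as

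$$\Big(\sum_{i\ge r}\sigma_i(T)^2\Big)^{1/2}>(1+1000\,\varepsilon)\,f_r(T).$$

## 6. Examples

Three exact examples illustrate the rate, the weights, and the extra hypothesis in Theorem 5.5.

**Example 1.** The dependence on $k$ in (5.4) is sharp up to logarithms. Take $2r$ orthonormal vectors $\mathbf e_j,\mathbf z_j$, and let $X=\sum_{j=1}^r\mathbf z_j\otimes\mathbf e_j^{k-1}$. Then $\|X-\mathscr SX\|^2=r(1-1/k)$. The unfolding of $\mathscr SX$ has the singular values $\sqrt{\lceil k/2\rceil}/k$ and $\sqrt{\lfloor k/2\rfloor}/k$, each repeated $r$ times. Hence every $Y\in\mathcal R_r$ satisfies

$$\|\mathscr SX-Y\|^2\ge\frac{r\lfloor k/2\rfloor}{k^2}\ge\frac1{2k}\|X-\mathscr SX\|^2 .$$

This does not show that (1.4) is sharp, since there $Y$ may depend on $T$.

**Example 2.** Equal weights would not suffice. For a nonzero $\mathbf z\perp\mathbf e$, consider

$$X=(\mathbf e+\mathbf z)\otimes\mathbf e^{k-1}-2\mathbf e^k+(\mathbf e-\mathbf z)\otimes\mathbf e^{k-1}=0 .$$

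Plain averaging gives $(\mathbf e+\mathbf z/k)^k-2\mathbf e^k+(\mathbf e-\mathbf z/k)^k\ne0$. This violates (5.4), however small $\mathbf z$ is. With center $\mathbf e$, condition (2.3) forces $\omega_1=0$, and the weighted average gives $Y=0$.

**Example 3.** Over $\mathbb R$, condition (5.6) cannot simply be removed. The obstruction is classical; compare [6, Section 4]. Let $\mathbf u(\theta)=(\cos\theta,\sin\theta)^\top$, and let $T$ be the symmetric tensor with

$$\Big\langle T,\bigotimes_\ell\mathbf u(\theta_\ell)\Big\rangle=\cos(\theta_1+\cdots+\theta_k).$$

Every choice with $\sum\theta_\ell=0$ gives a best rank-1 approximation $X$, and most of these are not symmetric. Here $\sigma_1(X)=1$, whereas $f_1(T)^2=2^{k-1}-1$.

## 7. Conclusion

For $r\le k-2$, the symmetric and unconstrained rank-$r$ errors of a symmetric tensor agree up to a factor independent of the dimension. This proves the border rank version of Comon's conjecture in that range. For fixed $r$, the factor tends to one as the order grows, uniformly over all real and complex symmetric tensors. For sufficiently high order, a best approximation is exactly symmetric unless its $r$-th singular value is small relative to the residual.

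Two questions are not settled here. One is how far the exponent in $r^{10}$ can be lowered. The other is whether (5.6) can be dropped for complex tensors of sufficiently high order.
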